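# Solution of the Goore game with memory independent of the number of players

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite automata traditionally used in the Goore game approach the optimum only if their memory grows with the number of players $N$. This paper shows that such growth is unnecessary. The players receive independent one-bit payoffs, do not know $N$, and may start in arbitrary states. For each $\varepsilon>0$ and each modulus of continuity, a single finite automaton is constructed whose long-run mean payoff is within $\varepsilon$ of the global optimum, for every $N\ge1$ and every payoff function with that modulus. A second automaton reaches this level in $O(\log N)$ rounds for large $N$, provided the payoff function obeys given smoothness bounds and its slope at the even split is bounded away from zero. No finite automaton improves on the order $\log N$, and without a slope condition every finite automaton can be delayed for a time exponential in $N$. Both constructions also apply to several groups of equal size.

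**Keywords:** Learning automata, Goore game, collective behaviour, finite memory, stochastic optimization, self-stabilization.

## 1. Introduction

In the Goore game of Tsetlin [1], $N$ players repeatedly choose between two actions, $\alpha_1$ and $\alpha_2$. If a fraction $\theta$ of them choose $\alpha_1$, each player is rewarded with probability $g(\theta)$, whichever action it took. The players know neither $g$ nor $N$ and cannot observe one another. Their task is to bring $\theta$ to a maximizer of $g$.

The game was meant to explain how a large collection of simple units, such as the motor units of a muscle, can regulate itself. It has also been proposed for distributed control [5] and stochastic optimization [6]. In these applications one would like the unit to remain the same however large the collection becomes.

The known solutions lack this property. The finite automata studied in [1–5] become optimal as their memory increases. When the memory is fixed and $N$ increases, however, the population divides evenly between the actions regardless of $g$. Thathachar and Arvind [6] used the $L_{R-I}$ algorithm instead and identified the stable equilibria of its ODE with the local maxima of $g$. They observed that the learning parameter has to be cut sharply as $N$ grows, and introduced parallel modules to recover speed. Their extension to several groups of players was left partly analysed.

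This paper asks whether the difficulty belongs to the game or only to these automata. The following answers are obtained for independent payoffs and arbitrary initial states.

- Given the accuracy and a modulus of continuity for $g$, one finite automaton is nearly optimal in the long run for all $N$ (Theorem 1). The optimum is global, and unimodality is not required.
- For large $N$ and smooth $g$ whose slope at the even split is bounded away from zero, another finite automaton needs only $O(\log N)$ rounds (Theorem 2).
- The order $\log N$ is best possible, and a flat piece of $g$ can force exponential time (Theorem 3).

The first two results hold for any fixed number of equal groups, and hence for functions of several variables.

The closest work outside the Goore game is payoff-based learning of efficient action profiles [7, 8]. There the game is fixed and an experimentation rate tends to zero, so the guarantee is not uniform in $N$. Stage learning [9] handles large populations but seeks approximate Nash equilibria, and in a large Goore game every profile is such an equilibrium. Self-stabilizing task allocation [10] uses feedback that indicates whether too many or too few units are working. No such indication is available here.

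Several ingredients are borrowed. Section 3 uses payoff-dependent experimentation as in [7, 8], a comparison of entry and exit probabilities in the spirit of [11], and signalling through payoffs, which is familiar from multiplayer bandits [12]. Section 4 uses a periodic perturbation as in extremum seeking [13], a moving threshold akin to the random thresholds of [14], and escape from an unstable point by noise, as in [15]. Building a self-stabilizing clock first is a known approach when agents can observe each other [16]. The problem here is to obtain coordination from the unknown function $g$ alone, with no parameter depending on $N$.

Section 2 gives the model and explains the classical obstruction. Sections 3 and 4 present and analyse the two algorithms. Section 5 proves the lower bounds, Section 6 treats the easier case of identical binary payoffs, and Section 7 contains the conclusions.

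## 2. Problem formulation

There are $M$ groups of $N$ players each, the usual game being $M=1$. In round $t=0,1,\ldots$, let $\theta_j(t)$ be the fraction of group $j$ choosing $\alpha_1$, and put
$$c(t)\triangleq g(\theta(t)),$$
where $g:[0,1]^M\to[0,1]$ is continuous. Player $i$ receives a payoff $\beta_i(t)\in\{0,1\}$. Given the history and the actions, these payoffs are independent with mean $c(t)$, except in Section 6.

All players use the same *finite automaton*. This consists of a finite set $S$, a map $p:S\to[0,1]^M$, and transition probabilities depending on the player's own state, action and payoff. A player of group $j$ in state $s$ chooses $\alpha_1$ with probability $p_j(s)$, and is said to *play the point* $p(s)$. Players randomize independently. Their initial states are arbitrary and need not agree.

Let $\mathcal F_t$ be the history up to and including the states in which round $t$ is played. Write $|x|$ for the maximum norm on $\mathbb R^M$ and $\bar\theta(t)\triangleq E[\theta(t)\mid\mathcal F_t]$. Then
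$$E\big[\,|\theta(t)-\bar\theta(t)|\;\big|\;\mathcal F_t\big]\le \frac{M}{2\sqrt N}.\tag{1}$$
Define
$$g^*\triangleq\max g,\qquad g_N^*\triangleq\max_{x\in\{0,1/N,\ldots,1\}^M}g(x),\qquad V_N\triangleq\lim_{T\to\infty}\frac1T\sum_{t<T}E\,c(t).$$
The limit exists because the joint state is a finite Markov chain, and clearly $V_N\le g_N^*$.

Fix $\varepsilon\in(0,1)$ and put $\eta\triangleq\varepsilon/20$. The following two assumptions are used separately, with given $\rho\in(0,1)$ and $L\ge1$.

**Assumption 1.** *$|g(x)-g(y)|\le\eta$ whenever $|x-y|\le\rho$.*

**Assumption 2.** *$g$ is differentiable, $\|\nabla g(x)\|_1\le L$, and $\|\nabla g(x)-\nabla g(y)\|_1\le L|x-y|$ for all $x,y$.*

**Remark 1.** Every continuous $g$ satisfies Assumption 1 for small enough $\rho$. The assumption implies $|g(x)-g(y)|\le\eta+|x-y|/\rho$ for all $x,y$.

**Remark 2.** A common initial state would give the players a common clock, and an identical random payoff could give them a common coin. The model supplies neither. It also describes a noiseless identical payoff which each player rounds at random to one bit.

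The Hoeffding–Azuma inequality [17] is used in the following form. If each of the martingale differences $D_1,\ldots,D_n$ lies, given the past, in an interval of fixed length $d_l$, then for $x>0$
$$\Pr\Big\{\sum_l D_l\ge x\Big\}\le\exp\Big(-2x^2\Big/\sum_l d_l^2\Big).\tag{2}$$

### 2.1. The classical obstruction

Suppose that the transitions depend only on the state and the payoff, through stochastic matrices $P_0,P_1$. This can always be arranged by making the action part of the state. Put $P_c\triangleq(1-c)P_0+cP_1$, and let the row vector $\mu(t)$ be the empirical distribution of states in a group.

**Lemma 1.** *$\mu(t+1)=\mu(t)P_{c(t)}+e(t)$, where the expectation of $\|e(t)\|_1$, given $\mathcal F_t$ and the actions of round $t$, is at most $\sqrt{|S|/N}$.*

*Proof.* Under this conditioning the next states are independent, and $\mu(t+1)$ has mean $\mu(t)P_{c(t)}$. The variance of each coordinate is at most its mean divided by $N$. Apply the Cauchy–Schwarz inequality. ∎

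The next statement is a general form of the classical observation about fixed memory [1, 2].

**Proposition 1.** *Let $M=1$ and $0<g<1$. Suppose that the action is a function of the state, that some power of $P_{1/2}$ is positive, and that some permutation of $S$ preserves $P_0$ and $P_1$ and exchanges the actions. Then $V_N\to g(1/2)$ as $N\to\infty$.*

*Proof.* Let $\Pi$ be the permutation matrix and $\nu=\mu(I-\Pi)$. Then $\nu(t+1)=\nu(t)P_{c(t)}+e(t)(I-\Pi)$. For some fixed $a>0$, every $P_{c(t)}$ dominates $aP_{1/2}$ entrywise. Products of a suitable fixed length therefore contract zero-sum vectors by a fixed factor less than one. Hence $\limsup_tE\|\nu(t)\|_1=O(N^{-1/2})$. Finally, $|2\theta(t)-1|\le\|\nu(t)\|_1$. ∎

Both algorithms below treat the two actions asymmetrically.

## 3. An algorithm for every number of players

With fixed error rates and large $N$, some players are always making errors, and these errors must be repaired. The population therefore writes its plan into the payoff. It plays a good point most of the time and a bad point for $k$ rounds in each period, where $k$ identifies both points. A player that has lost the plan can read it from its own payoffs.

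### 3.1. Algorithm B1

Let $X\subset[0,1]^M$ be a finite set that contains the vertices and comes within $\rho$ of every point. List the ordered pairs of distinct points of $X$ as $(u_k,v_k)$, $1\le k\le R$. Put
$$q=\lceil R/\eta\rceil,\qquad N_0=\lceil (M/\eta\rho)^2\rceil,\qquad \delta=1/N_0,\qquad D=8M/\delta .$$
For an integer $m\ge q$, put
$$W=qm,\qquad \lambda(y)=m^{-D^{1+y/\eta}}\quad(0\le y\le1).$$
In this section, "large $m$" means that $m$ exceeds a bound depending only on $\varepsilon,\rho,M$.

A *plan* is a $q$-periodic sequence in $X$. A plan of *type $k$* equals $v_k$ for $k$ consecutive rounds of each period and $u_k$ otherwise. A player stores its last $W$ payoffs, the next $q$ terms of its plan, and the time since its last jump (defined below), capped at $W$. Before round $t$ it computes
$$y_l=\frac1m\sum_{s=1}^m\beta_i(t+l-sq),\qquad 0\le l<q,\tag{3}$$
and their mean $\bar y$. It then acts as follows.

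1. With probability $\lambda(\bar y)$ it *jumps*, replacing its plan by a uniformly random one.
2. Suppose that it has not jumped in rounds $t-W+1,\ldots,t$, that $\max y_l-\min y_l>8\eta$, and that the indices with $y_l<\frac12(\max y_l+\min y_l)$ form a cyclic interval of length $k\le R$. It then adopts the plan of type $k$ that has $v_k$ in the rounds $t+l$ with $l$ in this interval.
3. It plays the current term of its plan.

This is a finite automaton, and its description involves neither $N$ nor $g$.

### 3.2. Analysis

Let Assumption 1 hold. If $g_N^*\le\min g+\varepsilon$, every automaton is within $\varepsilon$ of the optimum, so suppose otherwise. Assign to each player a *target* plan.

- If $N<N_0$, fix actions attaining $g_N^*$. A player's target is the constant plan at $(1,\ldots,1)$ or $(0,\ldots,0)$, according to its action. Put $c^\circ(t)=g_N^*$.
- If $N\ge N_0$, choose $u,v\in X$ with $g(u)\ge g_N^*-\eta$ and $g(v)\le\min g+\eta$, so that $g(u)-g(v)>18\eta$. Fix one plan $\pi$ of the type belonging to $(u,v)$ as everyone's target. Put $c^\circ(t)=g(\pi(t))$.

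In both cases the mean of $c^\circ$ over a period is at least $g_N^*-2\eta$. Define
$$h=\lfloor\delta N/2\rfloor+1,\qquad \ell=g_N^*-6\eta,\qquad \Lambda=D^{\ell/\eta},\qquad\tau=m^{-M\Lambda N}.$$
Then $8\le\Lambda\le D^{1/\eta}$, $\lambda(\ell-\eta)=m^{-\Lambda}$ and $\lambda(\ell)=m^{-D\Lambda}$. Also $h=1$ when $N<N_0$.

Realize step 1 by independent uniform variables $U_i(t)\in[0,1]$ and independent proposed plans, a jump occurring when $U_i(t)\le\lambda(\bar y)$. Call these variables and proposals the *coins*.

**Definitions.** A round is *orderly* if at most $2(h-1)$ players play it with a plan other than their target. A player is *accurate* at time $t$ if each average (3) is within $\eta$ of the same average of $c$. An interval $I$ of times is *calm* if

(a) all but at most $h-1$ players are accurate throughout $I$, and

(b) when $N\ge N_0$, all averages of $|\theta-\bar\theta|$ of the form (3), with $t\in I$, are at most $\eta\rho$.

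**Lemma 2.** *Let $m$ be large, $|I|\le W$ and $\min I\ge W$. Given $\mathcal F_{\min I-W}$ and all the coins, $I$ fails to be calm with probability at most $\tau^3$.*

*Proof.* If (a) fails, there are $h$ players, each with a time, an index $l$ and a sign, for which the resulting $hm$ terms $\pm(\beta_i(s)-c(s))$ add up to more than $hm\eta$. For a fixed choice these terms, ordered by round and then by player, are martingale differences of range 1. By (2), (a) fails with probability at most
$$2^{MN}\big(2qWe^{-2m\eta^2}\big)^h .$$

For $N\ge N_0$, the conditional mean of $|\theta-\bar\theta|$ is at most $\eta\rho/2$ by (1). One action changes this quantity by at most $1/N$. Revealing the $mMN$ relevant actions one at a time and using (2) shows that (b) fails with probability at most
$$qW\exp\big(-mN\eta^2\rho^2/2M\big).$$

Since $h>\delta N/2$, for large $m$ the sum of the two bounds is at most $e^{-amN}$, with $a=a(\varepsilon,\rho,M)>0$. This is at most $\tau^3$ once $am\ge3MD^{1/\eta}\ln m$. ∎

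**Lemma 3.** *Suppose that $t$ lies in a calm interval and that rounds $t-W,\ldots,t-1$ are orderly. A player accurate at $t$ then has $\bar y\ge\ell$. If it has also not jumped in rounds $t-W+1,\ldots,t$, it plays round $t$ with its target.*

*Proof.* For $N<N_0$, everyone held the target in the preceding $W$ rounds, so $c=c^\circ$ there. For $N\ge N_0$, an orderly round $s$ has $|\bar\theta(s)-\pi(s)|\le\delta\le\eta\rho$. By Remark 1,
$$|c(s)-c^\circ(s)|\le2\eta+|\theta(s)-\bar\theta(s)|/\rho .$$
In either case $|y_l-c^\circ(t+l)|\le4\eta$ for all $l$, and so $\bar y\ge\ell$.

For $N<N_0$ the spread of the $y_l$ is at most $8\eta$, and the player keeps its plan. For $N\ge N_0$ the spread exceeds $10\eta$, and the midpoint used in step 2 is within $4\eta$ of $\frac12(g(u)+g(v))$. The indices below the midpoint are therefore exactly those with $\pi(t+l)=v$, and the player adopts $\pi$. ∎

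For $t\ge2W$, let $G_t$ be the event that rounds $t-2W,\ldots,t-1$ are orderly. Let $B_t$ be the event that at most $h-1$ players have $\bar y>\ell-\eta$ at time $t$. Both events are determined before the coins of round $t$ are used.

**Lemma 4.** *For large $m$,*
$$\Pr(G_t\setminus G_{t+1})\le2\tau^3,\qquad \Pr(G_{t+2W}\setminus G_t)\ge\tau^2\Pr(B_t\setminus G_t).$$

*Proof.* Suppose that $G_t$ holds and $I=[t-W+1,t]$ is calm. By Lemma 3, a player accurate throughout $I$ can jump in $I$ only if $U_i(s)\le m^{-D\Lambda}$ for some $s\in I$. Since $W\le m^2$, the probability that $h$ players have such a coin is at most
$$2^{MN}(Wm^{-D\Lambda})^h\le2^{MN}m^{-(D\Lambda-2)\delta N/2}\le m^{-4M\Lambda N+2MN}\le\tau^3 .$$
If fewer than $h$ do, Lemma 3 shows that round $t$ is orderly. Together with Lemma 2, this gives the first inequality.

Now condition on a history in $B_t\setminus G_t$. Let $J$ be the set of players with $\bar y\le\ell-\eta$. It omits at most $h-1$ players. Consider the event that every $i\in J$

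- has $U_i(t)\le m^{-\Lambda}$,
- is proposed its target in round $t$, and
- has $U_i(s)>m^{-D}$ for $t<s<t+2W$.

For large $m$ its probability is at least
$$\big[m^{-\Lambda}|X|^{-q}(1-m^{-D})^{2W}\big]^{MN}\ge2\tau^2 .$$
On this event the players of $J$ jump to their targets in round $t$ and do not jump again before round $t+2W$. Step 2 is disabled for them until round $t+W$, so rounds $t,\ldots,t+W-1$ are orderly.

By Lemma 2, the interval $[t+W,t+2W-1]$ is calm with conditional probability at least $1/2$. In that case Lemma 3 shows, by induction, that all its rounds are orderly as well. Thus $G_{t+2W}$ holds. ∎

**Theorem 1.** *Let $m$ be large enough in terms of $\varepsilon,\rho,M$. Under Algorithm B1,*
$$V_N\ge g_N^*-\varepsilon$$
*for every $N\ge1$, every $g$ satisfying Assumption 1, and all initial states.*

*Proof.* By Lemma 4,
$$\begin{aligned}\tau^2\Pr(B_t\setminus G_t)&\le\Pr(G_t\setminus G_{t+2W})+\Pr(G_{t+2W})-\Pr(G_t)\\&\le4W\tau^3+\Pr(G_{t+2W})-\Pr(G_t).\end{aligned}$$
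The last two terms telescope on summation over $t$. The upper limit of the time average of $\Pr(B_t\setminus G_t)$ is therefore at most $4W\tau\le4qm^{-7}\le\eta$.

Suppose that $\{t\}$ is calm and $B_t\setminus G_t$ does not occur. Then some accurate player has $\bar y>\ell-\eta$. This follows from Lemma 3 if $G_t$ holds, and by counting if $B_t$ fails. The mean of $c$ over the preceding $W$ rounds is then at least $\ell-2\eta=g_N^*-8\eta$. Averaging over $t$ gives $V_N\ge g_N^*-9\eta-\tau^3\ge g_N^*-\varepsilon$. ∎

## 4. A fast algorithm

Algorithm B1 waits for a rare coincidence. In the next algorithm each player instead amplifies two frequencies present in its own payoffs, with opposite signs. If $g$ has a nonzero slope, one of these feedback loops is unstable, and sampling noise of order $N^{-1/2}$ grows into an oscillation that the players can detect. Its phase acts as a common clock, by which they test a set of points and then use a nearly best one.

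Let Assumption 2 hold and fix $\kappa\in(0,1]$. Put
$$\mathbf 1=(1,\ldots,1),\qquad x_0=\tfrac12\mathbf 1,\qquad\gamma\triangleq\nabla g(x_0)\cdot\mathbf 1,\qquad K=4/\kappa .$$
For one group, $\gamma=g'(1/2)$. The symbols introduced in Section 3 are defined afresh.

### 4.1. Algorithm B2

Let $X\subset(0,1)^M$ be a finite ordered set that contains $x_0$ and comes within $\eta/L$ of every point of the cube. Divide $[\eta,2\eta)$ into equal intervals $I_x$, $x\in X$. Fix a nonnegative Lipschitz function $w$ of period 1 and mean 1 that vanishes on $[\eta,1]$.

Three further constants are chosen in turn: a small $r>0$, a large integer $q$, and a small $b>0$. They depend only on $\varepsilon,L,\kappa,M$, and in particular satisfy $1/q\le r^2$ and $bq\le r^2$. Put $m=\lceil b^{-2}\rceil$. For $k=1,2$ and a sequence $f$ with values in $[0,1]$, define
$$\omega_k=\exp\Big(\frac{2\pi\mathrm i}{5}\Big(k+\frac1q\Big)\Big),\qquad z_k[f](t)=b\sum_{s=1}^m(1-b)^{s-1}\omega_k^{\,s}f(t-s).$$

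For a pair $z=(z_1,z_2)$ of complex numbers, write
$$Y=z_1^5+z_2^5=|Y|e^{2\pi\mathrm i\varphi},\qquad 0\le\varphi<1.$$
The *phase* $\varphi$ will be immaterial when $Y=0$. Let $\psi$ and $\chi$ be the numbers $|Y|r^{-5}-2$ and $|Y|r^{-5}-3$, each clipped to $[0,1]$. Let $\sigma$ be the nearest-point projection onto the disc of radius $r$ about $0$, and put
$$d=2K\operatorname{Re}\big(\sigma(z_1)-\sigma(z_2)\big).$$
For $H:X\to[0,1]$ define
$$x(\varphi,H)=\begin{cases}x_0&\text{if }\varphi<\eta,\\ x&\text{if }\varphi\in I_x,\\ \text{the first }x\text{ with }H(x)\ge\max H-\eta\varphi&\text{if }\varphi\ge2\eta,\end{cases}$$
and
$$Q(z,H)=x_0+\chi\,\big(x(\varphi,H)-x_0\big)+\big(1-\psi+\psi w(\varphi)\big)\,d\,\mathbf 1.\tag{4}$$

The state of player $i$ is the list of its last $m$ payoffs. In round $t$ it acts as follows.

1. It computes $z=z[\beta_i](t)$ and the phase $\varphi$ of $z$.
2. For each $x\in X$ it computes the mean $\hat H(x)$ of the payoffs $\beta_i(t-s)$ with $1\le s\le q$ and $\varphi-s/q\in I_x \pmod 1$.
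3. It plays $Q(z,\hat H)$.

The second and third terms of (4) are never both nonzero, because $\chi>0$ forces $\psi=1$. The third is bounded by a constant times $r$. For small $r$, therefore, $Q$ takes values in a compact subset of $(0,1)^M$. Moreover,
$$Q(z,H)=x_0+2K\operatorname{Re}(z_1-z_2)\,\mathbf 1\qquad\text{if }|z_1|,|z_2|\le r.\tag{5}$$

### 4.2. Analysis over one period

Constants in $O(\cdot)$ depend only on $\varepsilon,L,\kappa,M$, and not on the choice of $r,q,b$. The constants $C_1,C_2$ may also depend on that choice. No constant depends on $N$, $g$ or the initial states.

For $\mathbf c\in[0,1]^m$, let $F(\mathbf c)$ be the expected point played when the stored payoffs are independent with means $\mathbf c$. For $t\ge m$ define $\xi(t)$ by
$$\theta(t)=F\big(c(t-1),\ldots,c(t-m)\big)+\xi(t).\tag{6}$$
The matrix $P_{c(t-m)}\cdots P_{c(t-1)}$ maps every distribution to the product law with these means. Let $e_*(s)$ be the sum of $\|e(s)\|_1$ over the groups. Iteration of Lemma 1 gives
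$$|\xi(t)|\le|\theta(t)-\bar\theta(t)|+\sum_{s=t-m}^{t-1}e_*(s).\tag{7}$$
Let $C_1/\sqrt N$ be the bound on the expectation of the right side supplied by (1) and Lemma 1. Call round $t\ge m$ *regular* if $|\xi(t)|\le b$. A round is irregular with probability at most $C_1/(b\sqrt N)$.

From now on $z_k(t)$ denotes $z_k[c](t)$. Since $(1-b)^m\le b$,
$$z_k(t+1)=\omega_k\big((1-b)z_k(t)+bc(t)\big)+O(b^2),\qquad|z_k(t+1)-\omega_kz_k(t)|\le3b.\tag{8}$$

Fix $t$, and let $Y,\varphi,\psi,\chi$ belong to $z(t)$. Put
$$H(x)=g\big(x_0+\chi(x-x_0)\big),\qquad Q_s=Q\big((\omega_1^sz_1(t),\,\omega_2^sz_2(t)),\,H\big).$$
Since $\omega_k^5=e^{2\pi\mathrm i/q}$, the rotated pair has the same $\psi$ and $\chi$, and its phase is $\varphi_s=\varphi+s/q \pmod 1$.

**Lemma 5.** *If rounds $t-q,\ldots,t+q-1$ are regular, then*
$$\frac1q\sum_{s=0}^{q-1}|\theta(t+s)-Q_s|\le r^2 .$$

*Proof.* Regard the sequence $c$ as fixed, and consider a fictitious player with independent payoffs of means $c(\cdot)$. By (6), $\theta(t+s)$ is within $b$ of the expected point played by this player. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $b\to0$ with $r,q$ fixed.

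The player's estimates of the $z_k$ are unbiased and have variance at most $b$. By (8), outside an event of probability $o(1)$, they equal $\omega_k^sz_k(t)+o(1)$ at every time $t+s$ with $|s|\le q$. Both $\chi$ and the third term of (4) are uniformly continuous in $z$, so the player's values of these agree with those in $Q_s$ up to $o(1)$. This settles the case $\chi=0$.

If $\chi>0$, then $|Y|>3r^5$. Outside the same exceptional event, the player's phase at $t+s$ is within $1/q$ of $\varphi_s$. It therefore selects $x$ whenever $\varphi_s$ lies in $I_x$, more than $1/q$ from its ends. For such $s\in[-q,q)$,
$$\theta(t+s)=x_0+\chi(x-x_0)+o(1),\qquad c(t+s)=H(x)+o(1).$$

For $0\le s<q$, the $q$ rounds before $t+s$ contain a nonrandom set of $\eta q/|X|+O(1)$ rounds of this kind. The estimate $\hat H(x)$ differs by $O(1/q)$ from the player's mean payoff on that set. By Chebyshev's inequality,
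$$\max_x|\hat H(x)-H(x)|\le q^{-1/3}$$
except with probability $O(q^{-1/3})+o(1)$.

For large $q$ the player then selects $x(\varphi_s,H)$, unless $\varphi_s$ is within $q^{-1/4}$ of $0$, of $1$, of an end of some $I_x$, or of one of the numbers $(\max H-H(x))/\eta$. This excludes a fraction $O(q^{-1/4})$ of the values of $s$. The mean in the lemma is thus $O(q^{-1/4})+o(1)$. Choose $q$, and then $b$. ∎

**Lemma 6.** *Put $\gamma_1=\gamma$ and $\gamma_2=-\gamma$. Under the hypothesis of Lemma 5,*
$$\frac1q\sum_{s=0}^{q-1}c(t+s)\ge\max H-4\eta,\tag{9}$$
$$\Big|\omega_k^{-q}z_k(t+q)-(1-bq)z_k(t)-bq\,K\gamma_k\,\sigma(z_k(t))\Big|\le\frac{bqr}4.\tag{10}$$

*Proof.* Put $a_s=1-\psi+\psi w(\varphi_s)$ and $\sigma_l=\sigma(z_l(t))$. As the last two terms of (4) are never both nonzero, Taylor's formula at $x_0$ gives
$$g(Q_s)=H\big(x(\varphi_s,H)\big)+Ka_s\sum_{l=1}^2\gamma_l\big(\omega_l^s\sigma_l+\omega_l^{-s}\bar\sigma_l\big)+O(r^2).\tag{11}$$
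The first term is at least $\max H-\eta$ when $\varphi_s\ge2\eta$, and the rest is $O(r)$. With Lemma 5, this proves (9).

As $\varphi$ increases from $2\eta$ to $1$, the point $x(\varphi,H)$ can only move towards the front of $X$. Hence the bounded sequences $H(x(\varphi_s,H))$ and $a_s$ have total variation $O(1)$ over a period. By summation by parts, their means against $\omega^s$ are $O(1/q)$ whenever $|\omega|=1$ and $|\omega-1|\ge1$.

Multiply (11) by $\omega_k^{-s}$ and average. Since $\omega_k=e^{2\pi\mathrm ik/5}+O(1/q)$, the preceding estimate applies to every explicit term except $Ka_s\gamma_k\sigma_k$. The mean of $a_s$ is $1+O(1/q)$, whatever the value of $\psi$. Using Lemma 5 again,
$$\frac1q\sum_{s=0}^{q-1}\omega_k^{-s}c(t+s)=K\gamma_k\sigma_k+O(r^2).$$
On the other hand, (8) gives
$$\omega_k^{-q}z_k(t+q)=(1-bq)z_k(t)+b\sum_{s=0}^{q-1}\omega_k^{-s}c(t+s)+O(b^2q^2).$$
The left side of (10) is therefore $O(bqr^2)$, and (10) follows for small $r$. ∎

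### 4.3. Onset of the oscillation

Suppose that $|\gamma|\ge\kappa$. Denote by $+$ the index with $K\gamma_+\ge4$, and by $-$ the other. While the rounds are regular, (10) gives
$$|z_-(t+q)|\le(1-bq)|z_-(t)|+bqr/4,$$
$$|z_+(t+q)|\ge(1-bq)|z_+(t)|+bq\big(4\min(|z_+(t)|,r)-r/4\big).$$
In steps of $q$ rounds, $|z_+|$ thus gains at least $bqr/2$ while it lies in $[r/2,3r]$, and stays at least $3r$ once it gets there. Within a step it changes by at most $3bq\le r$.

Put $T_0=q\lceil10/(bqr)\rceil$ and $t_0=m+q+T_0$. If $t\ge t_0$ and rounds $m,\ldots,t-1$ are regular, it follows that
$$|z_-(t)|\le r/2,\tag{12}$$
$$|z_+(t)|\ge2r\quad\text{if }|z_+(t_1)|\ge r/2\text{ for some }t_1\in[m+q,\;t-T_0].\tag{13}$$
It remains to show that $z_+$ cannot stay small. Put $J=\lceil b^{-1}\ln N\rceil$ and $T=t_0+1+5J$.

**Lemma 7.** *Let $|\gamma|\ge\kappa$. There is a constant $p_0>0$ such that, for all large $N$ and all initial states,*
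$$\Pr\{|z_+(t)|>r/2\text{ for some }t\in[t_0,T]\}\ge p_0 .$$

*Proof.* Run two copies of the game that share $\mathcal F_{t_0}$ and are conditionally independent afterwards. Primes refer to the second copy. Let $A$ be the event that, in both copies, rounds $m,\ldots,T$ are regular and $|z_+|\le r/2$ throughout $[t_0,T]$. On $A$, the same bound holds for $z_-$ by (12). Steps 1 and 2 are carried out on $A$.

*Step 1: linearization.* Write
$$F(\mathbf c)=x_0+2K\operatorname{Re}\big(z_1[\mathbf c]-z_2[\mathbf c]\big)\mathbf 1+R(\mathbf c).$$
If both $|z_k[\mathbf c]|\le3r/4$, then (5) and (2) give $|R(\mathbf c)|=O(e^{-r^2/(16b)})$, which is at most $b^2/2$ for small $b$. The function $R$ is affine in each coordinate, and changing one coordinate moves $z_k$ by at most $b$. Hence all partial derivatives of $R$ are bounded by $b^2$ on the convex set where both $|z_k|\le r/2$. Also, $\theta(t)$ and $\theta'(t)$ are within $O(r)$ of $x_0$ for $t_0\le t\le T$.

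Put $\Delta=c-c'$, which vanishes before $t_0$, and $\zeta=|\xi|+|\xi'|$. Define
$$v(t)=b\sum_{s<t}|\Delta(s)|,\qquad u_k(t_0)=0,\qquad u_k(t+1)=\omega_k\big((1-b)u_k(t)+b\Delta(t)\big).$$
Then $|u_k|\le\min(v,1)$ and $|z_k-z_k'-u_k|\le bv$. The two values of $R$ differ by at most $bv$. Subtracting the two versions of (6) and using the mean value theorem with Assumption 2 gives
$$\Delta(t)=2K\gamma\operatorname{Re}\big(u_1(t)-u_2(t)\big)+O\big(rv(t)+\zeta(t)\big).\tag{14}$$

*Step 2: growth of the difference.* Put $Z(t)=\zeta(t)+\cdots+\zeta(t+4)$, and evaluate unmarked quantities at $t$. By (14), $\Delta=O(v+\zeta)$. For $0\le s\le4$, therefore,
$$v(t+s)=O(v+Z),\qquad u_k(t+s)=e^{2\pi\mathrm iks/5}u_k+O(rv+Z).$$
Substitute (14) into five steps of the recursions. Since $\sum_{s=0}^4e^{2\pi\mathrm ils/5}=0$ unless $5$ divides $l$,
$$\omega_k^{-5}u_k(t+5)=\big(1+5b(K\gamma_k-1)\big)u_k+O\big(b(rv+Z)\big),$$
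$$v(t+5)\le v+10bKL\big(|u_+|+|u_-|\big)+O\big(b(rv+Z)\big).$$
Define
$$\Psi=|u_+|-\tfrac14|u_-|-\frac{v}{8KL}.$$
For small $r$,
$$\begin{aligned}\Psi(t+5)-\Psi(t)&\ge b\Big[15|u_+|+\tfrac54|u_-|-\tfrac54\big(|u_+|+|u_-|\big)-O(rv+Z)\Big]\\&\ge10b\,\Psi(t)-O(bZ).\end{aligned}$$
Now $\Psi(t_0+1)\ge b|\Delta(t_0)|/2$, $\Psi(T)\le1$ and $(1+10b)^{-J}\le1/N$. Iteration shows that, on $A$,
$$|\Delta(t_0)|\le\Xi\triangleq\frac2{bN}+C_0\sum_{j<J}(1+10b)^{-j}Z(t_0+1+5j),\tag{15}$$
with a fixed constant $C_0$.

*Step 3: the initial difference.* By Markov's inequality, the event
$$\sum_{s=t_0-m}^{t_0-1}e_*(s)\le2C_1/\sqrt N$$
has probability at least $1/2$. It belongs to $\mathcal F_{t_0}$. Condition on a history in this event and on the actions of round $t_0$ in both copies. By (7), (1) and Lemma 1, each $\zeta(t)$ with $t>t_0$ has conditional mean at most $6C_1/\sqrt N$. Thus there is a constant $C_2$ such that $\Xi\le C_2/\sqrt N$ with conditional probability at least $1/2$, whatever those actions were.

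Choose $B$ with $B\kappa/2-L>C_2$. Given $\mathcal F_{t_0}$, the coordinates of $\sqrt N(\theta(t_0)-\theta'(t_0))$ are independent. Each is a normalized sum of $N$ independent, centred, bounded variables whose variances are bounded away from zero, because $Q$ stays in a compact subset of $(0,1)^M$. By the Berry–Esseen theorem, for large $N$ all coordinates lie in $[B,B+1]$ with probability at least a constant $p_1>0$.

If this happens and $A$ holds, the mean value theorem gives
$$|\Delta(t_0)|\ge\frac{B\kappa/2-L}{\sqrt N}>\frac{C_2}{\sqrt N},$$
since $|\nabla g\cdot\mathbf 1|\ge\kappa/2$ within $O(r)$ of $x_0$. Comparison with (15) shows that $A$ fails with probability at least $p_1/4$.

An irregular round occurs in either copy with probability at most $2TC_1/(b\sqrt N)$, which is below $p_1/8$ for large $N$. The two copies have the same law, so the lemma holds with $p_0=p_1/16$. ∎

**Theorem 2.** *There are constants $C,N_1$, depending only on $\varepsilon,L,\kappa,M$, with the following property. Let $g$ satisfy Assumption 2 and $|\gamma|\ge\kappa$, and let $N\ge N_1$. Under Algorithm B2, from all initial states and for every $t\ge C\ln N$,*
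$$\frac1q\sum_{s=0}^{q-1}E\,c(t+s)\ge g^*-\varepsilon .$$
*Without the condition on $\gamma$, the left side is still at least $g(x_0)-\varepsilon$.*

*Proof.* Choose $n\ge1$ with $(1-p_0)^n\le\eta$, and put $t^*=nT+T_0$. This is at most $C\ln N$. For large $N$, rounds $m,\ldots,t^*+q$ are all regular with probability at least $1-\eta$. Since $\max H\ge H(x_0)=g(x_0)$, inequality (9) gives the second assertion at $t^*$.

Let $|\gamma|\ge\kappa$. Apply Lemma 7 to $n$ successive stretches of $T$ rounds. By the Markov property, $|z_+|$ exceeds $r/2$ at some time in $[t_0,nT]$ with probability at least $1-\eta$. If the rounds are also regular, (12) and (13) give $|Y|>4r^5$ at $t^*$. Then $\chi=1$ and $\max H\ge g^*-\eta$. By (9), the expected mean payoff is at least $g^*-7\eta$.

For $t>t^*$, regard the states at time $t-t^*$ as initial states. ∎

**Remark 3.** For $M=1$ and concave $g$, the inequality $|\gamma|<\kappa$ implies $g(x_0)\ge g^*-\kappa/2$. With $\kappa=\varepsilon$, Theorem 2 therefore gives accuracy $2\varepsilon$ for all concave $g$ satisfying Assumption 2.

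**Remark 4.** Both test functions of [6] have $|\gamma|>1/2$. For the multimodal one, $g(x)=2(x-0.3)^2$, the $L_{R-I}$ algorithm has a stable equilibrium of payoff $0.18$. Theorem 2 guarantees $0.98-\varepsilon$ from every start.

## 5. Limits on speed

Theorem 1 gives no useful time bound, and Theorem 2 has both a slope condition and a factor $\ln N$. Restrictions of these kinds cannot be avoided.

**Theorem 3.** *Let $M=1$ and fix any finite automaton. There are monotone functions $g_1,g_2$, satisfying Assumption 2 with $L=1$, with the following properties.*

*(a) $|g_1'|=1/2$ everywhere, and for every large $N$ there are initial states for which the game with $g=g_1$ has*
$$\sum_{0\le t\le\ln N}\big(g^*-E\,c(t)\big)\ge\tfrac15\ln N .$$

*(b) For every $N$ there are initial states for which, with probability at least $1-2e^{-N/100}$, the game with $g=g_2$ has $c(t)\le g^*-0.08$ for all $t\le e^{N/100}$.*

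*Proof.* Make the action part of the state. Let $\pi$ be a stationary distribution of $P_{1/2}$, and let $\theta_0$ be the probability of $\alpha_1$ under $\pi$. Exchanging the names of the actions if necessary, assume $\theta_0\le1/2$. Draw the initial states independently from $\pi$. It suffices to prove the bounds for this random start, since averaging then yields fixed initial states of the original automaton.

(a) Take $g_1(x)=\frac12+\frac12(x-\theta_0)$, so that $g^*\ge3/4$. Then $|c(t)-\frac12|\le\frac14\|\mu(t)-\pi\|_1$, and by Lemma 1,
$$\mu(t+1)-\pi=(\mu(t)-\pi)P_{1/2}+\big(c(t)-\tfrac12\big)\mu(t)(P_1-P_0)+e(t).$$
Thus $D_t=E\|\mu(t)-\pi\|_1$ satisfies
$$D_0\le\sqrt{|S|/N},\qquad D_{t+1}\le\tfrac32D_t+\sqrt{|S|/N},$$
and so $D_t\le3(3/2)^t\sqrt{|S|/N}$. As $\ln(3/2)<1/2$, it follows that $Ec(t)\to1/2$ uniformly for $t\le\ln N$.

(b) Take $g_2(x)=\frac12+\frac12\big(\max(x-\theta_0-0.1,\,0)\big)^2$, so that $g^*\ge0.58$. Until $\theta$ first exceeds $\theta_0+0.1$, the mean payoff is $1/2$, and the players can be coupled with $N$ independent stationary chains with matrix $P_{1/2}$. For these chains, (2) bounds the probability of exceeding $\theta_0+0.1$ in a given round by $e^{-N/50}$. Sum over the at most $2e^{N/100}$ rounds. ∎

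## 6. Identical payoffs

In [6] all players receive the same payoff. Suppose now that this is a single bit of mean $c(t)$. If $g$ is bounded away from 0 and 1, the bit is a source of common randomness, and even the factor $\ln N$ disappears.

**Proposition 2.** *Let the payoffs be identical and binary. There are a finite automaton and constants $N_2,T$, depending only on $\varepsilon,\rho,M$, with the following property. If $g$ satisfies Assumption 1, $\varepsilon\le g\le1-\varepsilon$ and $N\ge N_2$, then from all initial states the mean of $Ec(t)$ over any $T$ consecutive rounds is at least $g^*-\varepsilon$.*

*Proof.* Take $X$ as in Section 3. Consider a cycle of $q$ rounds in which a player tries each point of $X$ a fixed large number of times, and thereafter plays the first point with the largest total payoff. Players that begin a cycle together make the same choice. By Assumption 1 and the law of large numbers, the number of trials, $q$ and $N_2$ can be fixed so that the expected loss $\sum(g^*-c(t))$ in such a cycle is at most $q\varepsilon/3$. The terms are nonnegative, so the bound also holds if the cycle is interrupted.

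Let the automaton repeat this cycle, and restart it whenever its last $k$ payoffs are all zero. After the first run of $k$ zeros, all players are in the same state for ever. The expected waiting time for this run is at most $k\varepsilon^{-k}$, and such a run ends in a given round with probability at most $(1-\varepsilon)^k$. The expected loss over $T$ rounds is therefore at most
$$k\varepsilon^{-k}+\frac{q\varepsilon}3\Big(1+\frac Tq+T(1-\varepsilon)^k\Big).$$
Choose $k$ with $q(1-\varepsilon)^k\le1$, and then $T$ so large that this is at most $\varepsilon T$. ∎

## 7. Conclusions

The memory required in the Goore game can be bounded in terms of the accuracy, the continuity of the payoff function and the number of groups, without reference to the number of players. This holds with independent one-bit payoffs, from arbitrary initial states, and for the global optimum. In large populations, and for smooth payoff functions whose slope at the even split is bounded away from zero, the best achievable time for a fixed finite automaton has order $\log N$.

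The automata constructed here have very many states, and no attempt has been made to reduce their size. The analysis assumes synchronous rounds and groups of equal size. It remains open how few states suffice for accuracy $\varepsilon$, and whether one automaton can combine the guarantees of Theorems 1 and 2.
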